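\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ep}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tS}{\tilde S_\ep}

\begin{document}

\title[Spreading Speeds of the Scaling Algorithm]{Spreading Speeds of the Scaling Algorithm for an Unbalanced Gradient Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This article determines how fast a tumor spreads when it is computed as a Wasserstein-Fisher-Rao gradient flow with the scaling algorithm of Chizat, Peyr\'e, Schmitzer and Vialard. With growth incentive $\alpha$, time step $\tau$ and no regularization, the front moves at $\arcsin(2\alpha\tau)$ per step, and we locate it up to a bounded error. With an entropic regularization $\ep>0$, however small, it ends up moving at $\pi/2$ per step, the cut locus of the metric. The change is abrupt and occurs, to leading order, after $\frac{\pi}{2\arccos(2\alpha\tau)}\,\ep^{-1}\log(\tau/\ep)$ steps. We also prove convergence to the Hele-Shaw model on bounded time intervals under the sharp condition $\ep\log(1/\ep)=o(\tau)$. Finally, we show that raising the density to the power $1+\ep$ before each step removes the acceleration for all times.
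\end{abstract}

\maketitle

\section{Introduction}

Unbalanced optimal transport compares positive measures of different masses, and its gradient flows describe populations that move and grow at the same time. The reference metric is the Wasserstein-Fisher-Rao (WFR) distance \cite{CPSV0,KMV,LMS}. Chizat, Peyr\'e, Schmitzer and Vialard \cite{CPSV} showed that, after entropic regularization, an implicit step of such a flow can be computed by a Sinkhorn-like scaling algorithm. Their main example is a tumor that gains mass under a density constraint, and they observe that its boundary stays sharp when the regularization is small.

The first quantity one reads off such a simulation is the speed of the front. It depends on long times and on very small densities, so convergence on bounded time intervals does not determine it. We ask what this speed is for the scheme of \cite{CPSV}, and for how many steps it can be trusted.

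\subsection{Previous Works}

\subsubsection{Tumor growth as a gradient flow}
The Hele-Shaw model of tumor growth is due to Perthame, Quir\'os and V\'azquez \cite{PQV}. The work closest to ours is by Di Marino and Chizat \cite{DC}. They prove that the unregularized WFR scheme converges to this model, compute its radial solutions, and justify the scaling algorithm when $\ep$ is sent to zero before $\tau$. We know of no result on the joint limit, or on the long-time position of the discrete front, with or without regularization.

\subsubsection{Entropic minimizing movements}
Entropic steps for Wasserstein flows were proposed in \cite{Peyre}. Convergence was proved in \cite{CDPS} when $\ep|\log\ep|=O(\tau^2)$. Baradat, Hraivoronska and Santambrogio \cite{BHS} showed that $\ep=o(\tau)$ suffices and that $\ep\sim\tau$ adds a diffusion; see \cite{BC} for rates. These results concern bounded time intervals and conserved mass. Regularized unbalanced transport is known not to be homogeneous in the mass \cite{Lacombe}, and this defect causes the acceleration found here.

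\subsubsection{Monotone schemes}
Comparison principles for transport steps are proved in \cite{JKT,LS}. Ours comes from the contraction in the Thompson metric used in \cite{CPSV}. We test the scheme on smooth potentials, in the spirit of \cite{BS}, and evaluate the resulting integrals by Laplace's method, as Berman \cite{Berman} did for Sinkhorn's algorithm.

\subsubsection{Front propagation}
Spreading speeds of monotone recursions go back to Weinberger \cite{Weinberger}, and logarithmic delays due to curvature are classical for reaction-diffusion equations \cite{Uchiyama}. Heavy-tailed kernels accelerate fronts \cite{Garnier}, and sources that are not Lipschitz at zero produce infinite speeds \cite{AE}. The present scheme combines an implicit nonlocal pressure with a barely non-Lipschitz source, and the problem is to find when the second takes over.

\subsection{Contributions and Outline}
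Section \ref{sec-scheme} shows that, away from the saturated zone, a regularized step is $\rho\mapsto C\,K*\rho^{1/(1+\ep)}$. Section \ref{sec-exact} locates the unregularized front at $k\arcsin(2\alpha\tau)-(d-1)\ell\log k+O(1)$ after $k$ steps, with $\ell$ explicit. Section \ref{sec-fixed} locates the regularized front at $k\pi/2+O(1)$. Section \ref{sec-pde} treats the joint limit $\tau,\ep\to0$. In contrast with \cite{BHS}, the condition $\ep=o(\tau)$ is not enough: if $\ep\log(1/\ep)/\tau\to\kappa$, then $\alpha$ is replaced by $\alpha-d\kappa/8$. The main result, Theorem \ref{thm-main} in Section \ref{sec-transition}, gives the transition between the two speeds, whether or not $\tau$ tends to zero, and shows that a one-line correction suppresses it.

Space is continuous throughout, and we do not study the effect of a grid.

\subsection{Notation}
We work in $\RR^d$, $d\geq1$. Open balls are denoted by $B(x,R)$, and $B_R=B(0,R)$. A \emph{density} is a measurable function with values in $[0,1]$. The marginals of a measure $\gamma$ on $\RR^d\times\RR^d$ are $\gamma_1,\gamma_2$, and $\KL(a|b)=\int a\log(a/b)-a+b$. The WFR cost is $c(y-x)$, where
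\[
c(\xi)=-2\log\cos|\xi|\quad\text{if }|\xi|<\pi/2,\qquad c(\xi)=\infty\quad\text{otherwise.}
\]
On its domain, $\nabla c(\xi)=2\tan|\xi|\,\xi/|\xi|$ and $\nabla^2c\geq2\,\mathrm{Id}$. The letter $A$ denotes constants that may change from line to line, and $O(\ep^\infty)$ means $O(\ep^j)$ for every $j$.

\section{The Growth Scheme and its Scaling Form}\label{sec-scheme}

We recall the scheme of \cite[Section 5.3]{CPSV} and derive its order properties.

\subsection{Definition of the Scheme}
\begin{definition}
Let $\beta=2\alpha\tau\in\,]0,1[$ and $\ep\in[0,1]$. For a compactly supported density $\rho$, let $S_\ep\rho$ be the optimal density $p$ in
\begin{equation}\label{eq-step}
\min_{\gamma\geq0,\ 0\leq p\leq1}\ \int c\dd\gamma+\KL(\gamma_1|\rho)+\KL(\gamma_2|p)-\beta\int p+\ep\iint\gamma(\log\gamma-1)\dd x\dd y,
\end{equation}
where the last term is absent if $\ep=0$. The \emph{corrected} step is $\tS\rho=S_\ep(\rho^{1+\ep})$.
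\end{definition}

For $\ep=0$, existence and uniqueness are given by \cite[Proposition 2.6]{DC}, applied in a large ball. The correction amounts to measuring the entropy against $\rho(x)\dd x\dd y$; reference measures built from the data are used for instance in \cite{SFVTP}.

Unless stated otherwise, $\rho_k=S_\ep^k\rho_0$, where $\rho_0$ is a fixed compactly supported density with $\rho_0\geq m\one_{B_r}$ for some $m,r\in\,]0,1]$.

Minimizing in $p$ gives $p=\min(1,\gamma_2/(1-\beta))$. The terms containing $p$ then reduce to $\int g(\gamma_2)$, where $g$ is convex, $g(0)=0$ and $g'(t)=\log\max(t,1-\beta)$. We attach to $\gamma$ the potentials
\begin{equation}\label{eq-uv}
u=-\log(\gamma_1/\rho)\ \text{ on }\{\rho>0\},\qquad v=-\log\max(\gamma_2,1-\beta).
\end{equation}

\subsection{Fixed Point Formulation}
For $\ep>0$, let $Z_\ep=\int e^{-c/\ep}$, $K=e^{-c/\ep}/Z_\ep$ and $z=1/(1+\ep)$. Define $\beta_\ep$ by $1-\beta_\ep=(1-\beta)Z_\ep^{-\ep/(2+\ep)}$, and let $\beta_0=\beta$. Since $Z_\ep\sim(\pi\ep)^{d/2}$ as $\ep\to0$,
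\begin{equation}\label{eq-beta}
\beta_\ep=\beta-(1-\beta)\big(\tfrac d4+o(1)\big)\,\ep\log(1/\ep).
\end{equation}
We always assume $\beta_\ep>0$, which holds for small $\ep$, and we set
\[
s=\arcsin\beta_\ep,\qquad \omega=-\log(1-\beta_\ep),\qquad C=e^{(1+z)\omega}>1.
\]
For a density $\rho$ and a function $b$ with bounded logarithm, let
\[
f_\rho[b]=C\,K*\Big(\frac{\rho}{K*b}\Big)^z,\qquad \Psi_\rho(b)=\max(1,f_\rho[b])^{-z}.
\]
Up to normalization, $\Psi_\rho$ is one iteration of the scaling algorithm.

\begin{proposition}\label{prop-fixed}
Let $\ep>0$. The map $\Psi_\rho$ has a unique fixed point $b$. One has $b\geq b'$ if $\Psi_\rho(b')\geq b'$, and $b\leq b'$ if $\Psi_\rho(b')\leq b'$. Moreover $e^{-\omega/\ep}\leq b\leq1$ and, if $\rho$ has compact support,
\begin{equation}\label{eq-S}
S_\ep\rho=\min(1,f_\rho[b]).
\end{equation}
\end{proposition}

\begin{proof}
The map $\Psi_\rho$ preserves order, and $\Psi_\rho(\lambda b)\leq\lambda^{z^2}\Psi_\rho(b)$ for $\lambda\geq1$. It is therefore a contraction for the distance $\|\log b-\log b'\|_\infty$. Iterating from $b'$ gives the two comparisons, and the first applies to $b'=e^{-\omega/\ep}$.

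Let $a=C(\rho/K*b)^z$, $p=\min(1,K*a)$ and $\Gamma(x,y)=a(x)K(y-x)b(y)$. Define the \emph{pressure} $q=-\ep\log b$, and $Q=-\ep\log K*b$. Then
\begin{equation}\label{eq-marg}
\Gamma_1=C\rho^ze^{-zQ},\qquad \Gamma_2=pe^q=p+e^q-1,\qquad q(1-p)=0.
\end{equation}
The potentials of $\gamma=(1-\beta)\Gamma$ are given by $e^{-u}=(1-\beta)C^{1+\ep}a^{-\ep}$ and $e^{-v}=(1-\beta)b^{-\ep}$. By the definition of $C$, $\gamma=e^{(u(x)+v(y)-c)/\ep}$ where $\rho(x)>0$. This is the first order condition of a strictly convex problem, so $\gamma$ is its minimizer.
\end{proof}

We use \eqref{eq-S} to define $S_\ep\rho$ and $\tS\rho$ for all densities. They are continuous functions, and each step enlarges the support by at most $\pi/2$.

\begin{proposition}\label{prop-order}
Let $\ep>0$.
\begin{enumerate}
\item[(i)] $S_\ep\rho$ and $q$ are nondecreasing in $\rho$, so that $\tS\leq S_\ep$. Both steps commute with isometries, and preserve radially nonincreasing functions and nonincreasing functions of $x_1$.
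\item[(ii)] $S_\ep\rho\geq\min(1,C\,K*\rho^z)$, with equality at $y$ if $S_\ep\rho<1$ on $B(y,\pi)$.
\item[(iii)] $\|S_\ep\rho-S_\ep\rho'\|_1\leq C\|\rho^z-\rho'^z\|_1$ for compactly supported densities.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Since $\Psi_\rho$ is nonincreasing in $\rho$, so is $b$, and $f_\rho[b]$ is nondecreasing. Convolution with $K$ preserves both monotone classes. If $\rho$ belongs to one of them, so do $1-b$ and $f_\rho[b]$ along the iterations started from $b=1$.

(ii) One has $K*b\leq1$, with equality on $B(y,\pi/2)$ if $b=1$ on $B(y,\pi)$.

(iii) By (i), we may replace $\rho,\rho'$ by their minimum and maximum. Then $q\leq q'$ and $Q\leq Q'$, so \eqref{eq-marg} gives $\int(p'-p)\leq\int(\Gamma_2'-\Gamma_2)=\int(\Gamma_1'-\Gamma_1)\leq C\int(\rho'^z-\rho^z)$.
\end{proof}

For a density $\phi$ and a constant $m\in[0,1]$, (ii) implies
\begin{equation}\label{eq-free}
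S_\ep(m\phi)\geq\min(1,Cm^z)\,K*\phi,\qquad \tS(m\phi)\geq\min(1,Cm)\,K*\phi.
\end{equation}

\section{Spreading without Regularization}\label{sec-exact}

In this section $\ep=0$, so that $s=\arcsin(2\alpha\tau)$. We locate the front by comparison with explicit potentials.

\begin{theorem}\label{thm-exact}
There is $L$ such that $\one_{B_{R_k-L}}\leq\rho_k\leq\one_{B_{R_k+L}}$ a.e.\ for all $k\geq1$, where
\[
R_k=ks-(d-1)\,\ell\log k,\qquad \ell=\frac{(1-\sin s)(s\sin s+\cos s-1)}{s\sin 2s}.
\]
\end{theorem}

\subsection{Test Potentials}
\begin{definition}
Let $\zeta=|y|$ (radial case) or $\zeta=y_1$ (planar case). A \emph{test potential} is a function $V$ of $\zeta$ with $V'=2\tan\delta$, where $\delta$ is smooth, compactly supported in $]0,\infty[$, and satisfies $0\leq\delta<\pi/2$ and $\delta'<1$.
\end{definition}

The map $X(y)=y-\delta(\zeta)\nabla\zeta$ is then a diffeomorphism, and $\nabla c(y-X(y))=\nabla V(y)$. Hence $X^{-1}(x)$ is the only critical point of $y\mapsto c(y-x)-V(y)$, and is its minimizer. Let $U(x)$ be the minimum. The function
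\[
D(x,y)=c(y-x)-U(x)-V(y)
\]
is nonnegative and vanishes exactly when $x=X(y)$. We set
\[
J=e^{V-U\circ X}\det\nabla X=e^{2V}\cos^2\delta\,(1-\delta')\,(1-\delta/\zeta)^{d-1},
\]
where the last factor is absent in the planar case.

\begin{lemma}\label{lem-barrier}
Let $\rho$ be a compactly supported density and $V$ a test potential.
\begin{enumerate}
\item[(i)] If $(\rho\circ X)J\geq1$ on $\{V<\omega\}$, then $S_0\rho=1$ on this set.
\item[(ii)] If $(\rho\circ X)J\leq\one_{\{V\leq\omega\}}$, then $S_0\rho=0$ on $\{V>\omega\}$.
\item[(iii)] $S_0\rho\geq\min(1,e^{2\omega}\rho)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The optimal $\gamma$ has absolutely continuous marginals. Its potentials \eqref{eq-uv} satisfy $v\leq\omega$ and
\begin{align}
u(x)+v(y)&\geq c(y-x)&&\text{for $\gamma$-a.e.\ }(x,y),\label{eq-opt1}\\
u(X(y))+v(y)&\leq c(y-X(y))&&\text{for a.e.\ $y$ with }\rho(X(y))>0.\label{eq-opt2}
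\end{align}
For \eqref{eq-opt1}, subtract $t\gamma|_E$ from $\gamma$, where $u,v,c$ are bounded on $E$. For \eqref{eq-opt2}, add $t(X,\mathrm{id})_\#(\one_E\dd y)$, where $\log\rho\circ X$, $u\circ X$ and $v$ are bounded below on $E$. By monotone convergence, the right derivatives of the objective at $t=0$ are $\int_E(u+v-c)\dd\gamma$ and $\int_E(c-u\circ X-v)\dd y$. They are nonnegative for all such $E$. We also use the change of variables $\int_E\rho e^{-U}=\int_{X^{-1}(E)}(\rho\circ X)Je^{-V}$.

(i) Let $E=\{\rho>0,\,u<U\}$ and $F=\{v>V\}\subset\{V<\omega\}$. By \eqref{eq-opt1}, $x\in E$ implies $y\in F$, $\gamma$-a.e. By \eqref{eq-opt2}, $F\subset X^{-1}(E)$ up to a null set, and in particular $F$ has finite measure. Thus
\[
\int_Fe^{-v}\geq\gamma_2(F)\geq\gamma_1(E)\geq\int_E\rho e^{-U}\geq\int_Fe^{-V},
\]
so $F$ is null. On $\{V<\omega\}$ we get $v<\omega$, hence $S_0\rho=1$.

(ii) Let $E=\{\rho>0,\,u>U\}$ and $F=\{v<\min(V,\omega)\}$. Now $y\in F$ implies $x\in E$, $\gamma$-a.e., and $X^{-1}(E)\subset F$ up to a null set. Thus
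\[
\int_Fe^{-v}=\gamma_2(F)\leq\gamma_1(E)\leq\int_E\rho e^{-U}\leq\int_Fe^{-V},
\]
so $F$ and $E$ are null. Then $V(y)\leq c-U(x)\leq c-u(x)\leq v(y)\leq\omega$, $\gamma$-a.e.

(iii) On $E=\{S_0\rho<1\}$ one has $v=\omega$, so $u\leq-\omega$ by \eqref{eq-opt2} with $X=\mathrm{id}$. By \eqref{eq-opt1}, the mass starting from $E$ does not move. Hence $S_0\rho=e^\omega\gamma_2\geq e^\omega\gamma_1\geq e^{2\omega}\rho$ on $E$.
\end{proof}

\subsection{Travelling Profiles}
The next construction rests on a first integral. For a flat front with $J=1$, the factors $e^{-U\circ X}$ and $e^{-V}$ have sum $2$ and product $\cos^2\delta$. They are thus $1\pm\sin\delta$, and $V=\omega$ exactly when $\sin\delta=\beta$.

\begin{lemma}\label{lem-profile}
\begin{enumerate}
\item[(i)] For every $r>0$ there is a radial test potential with $\{V<\omega\}=B_r$, $\inf J>1$ and $X(B_r)=B_{r'}$ for some $r'<r$.
\item[(ii)] There is $\eta>0$ such that, for all large $R$, there are radial test potentials $V^{\rm in},V^{\rm out}$ with a common map $X$ and the following properties. One has $X(B_R)=B_{R-\theta_R}$, where $\theta_R=s-(d-1)s\ell/R+O(R^{-2})$ is continuous in $R$. The potentials equal $\omega$ at unique radii $R^{\rm in}<R<R^{\rm out}$, both $R+O(R^{-2})$. Finally, $J^{\rm in}>1>J^{\rm out}$ on $\bar B_{R+\eta}$.
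\end{enumerate}
\end{lemma}

\begin{proof}
(i) Take $V(r)=\omega$ and for $\delta$ a small multiple of a bump function positive at $r$. Then $J$ is uniformly close to $e^{2\omega}$.

(ii) Let $\chi=(d-1)/R$ and $I(\theta)=\theta\sin\theta+\cos\theta-1$. The functions
\[
\sigma_\pm(\theta)=1+\frac{\chi I}2\pm\sin\theta\,\Big(1+\frac{\chi I+\chi^2I^2/4}{\sin^2\theta}\Big)^{1/2}
\]
are smooth in $(\theta,\chi)$ up to $\theta=0$, with sum $2+\chi I$ and product $\cos^2\theta$. Fix $s_1\in\,]s,\pi/2[$. On $[0,s_1]$ one has $\sigma_\pm'=\pm\cos\theta+O(\chi)$. Define $\theta_R$ by $\sigma_-(\theta_R)=1-\beta$. Its expansion follows from $\cos^2\theta_R=(1-\beta)(1+\beta+\chi I(\theta_R))$.

Solve $\delta'=-2\tan\delta\,\sigma_-(\delta)/\sigma_-'(\delta)$ with $\delta(R)=\theta_R$. On $[0,s_1]$ the right-hand side lies between $\delta/A$ and $A\delta$. So, for some $\eta$ independent of $R$, the solution stays in $]0,s_1[$ for $\zeta\leq R+2\eta$, and $\delta\leq Ae^{(\zeta-R)/A}$. The function $V=-\log\sigma_-(\delta)$ satisfies $V'=2\tan\delta$ and $V(R)=\omega$. Differentiating $\sigma_+\sigma_-=\cos^2\theta$ gives $1-\delta'=-\sigma_+'\sigma_-/(\sigma_+\sigma_-')>0$. Therefore
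\[
e^{2V}\cos^2\delta\,(1-\delta')=-\frac{\sigma_+'}{\sigma_-'}=1-\frac{\chi\,\delta\cos\delta}{\sigma_-'}=1+\chi\delta+O(R^{-2}).
\]
By the decay of $\delta$, $(1-\delta/\zeta)^{d-1}=1-\chi\delta+O(R^{-2})$ on $[R/2,R+\eta]$.

Multiply $\delta$ by a cutoff that rises from $0$ to $1$ on $[R/2-1,R/2]$ and decreases to $0$ on $[R+\eta,R+2\eta]$. Redefine $V$ by $V'=2\tan\delta$ and $V(R)=\omega$. For $\zeta\leq R/2$, the functions $\delta,\delta',V$ are exponentially small in $R$. We obtain a test potential with $J=1+O(R^{-2})$ on $\bar B_{R+\eta}$ and $V'\geq1/A$ on $[R-\eta,R+\eta]$. Adding a constant $h$ to $V$ multiplies $J$ by $e^{2h}$. We take $V^{\rm in}=V+h$ and $V^{\rm out}=V-h$, with $h$ a large multiple of $R^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-exact}]
By Lemma \ref{lem-barrier}(iii), $\rho_k=1$ on $B_r$ after finitely many steps. By part (i) of both lemmas, a saturated ball of radius $r'$ gains $r-r'$ in one step. So does every larger ball, being a union of such balls. Arbitrarily large balls thus become saturated.

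Every large radius $t$ has the form $R-\theta_R$. By Lemmas \ref{lem-barrier} and \ref{lem-profile}(ii), $\rho\geq\one_{B_t}$ implies $S_0\rho\geq\one_{B_{t_-}}$, and $\rho\leq\one_{B_t}$ implies $S_0\rho\leq\one_{B_{t_+}}$, where
\[
t_\pm=t+s-(d-1)s\ell/t\pm A/t^2.
\]
An orbit of either recursion with a large starting point satisfies $t_k\geq ks/2$, hence $t_k=ks+O(\log k)$, hence $1/t_k=1/(ks)+O(k^{-2}\log k)$. Summing gives $t_k=R_k+O(1)$.
\end{proof}

\section{Spreading with a Fixed Regularization}\label{sec-fixed}

For $\ep>0$, the exponent $z<1$ lets any positive density recover in finitely many steps. As a result, the tumor fills all but a bounded layer of the region it can reach.

\begin{theorem}\label{thm-fixed}
Let $\ep>0$. There is $L$ such that $\one_{B_{k\pi/2-L}}\leq\rho_k\leq\one_{B_{k\pi/2+L}}$ for all $k$.
\end{theorem}

\begin{proof}
The upper bound is the bound on the support. Suppose that $\rho\geq e^{-W}$ on $B_R$, and let $0<h\leq\min(R,1)$. If $|y|<R+\pi/2-h$, then $B_R\cap B(y,\pi/2-h/2)$ contains a ball of radius $h/4$. Since $Z_\ep\leq2^d|B_1|$ and $\sin(h/2)\geq h/4$, \eqref{eq-free} gives
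\[
S_\ep\rho\geq e^{-zW}(h/8)^{d+2/\ep}\quad\text{on }B_{R+\pi/2-h}.
\]
Apply this $n$ times from $\rho_0$, with $h=r/(2(j+1)^2)$ at step $n-j$. These losses sum to less than $r$. Hence, for every $n$, $\rho_n\geq e^{-W}$ on $B_{n\pi/2}$, where
\[
W=\log\frac1m+\Big(d+\frac2\ep\Big)\sum_{j\geq0}z^j\log\frac{16(j+1)^2}{r}<\infty.
\]
By \eqref{eq-free}, a further step replaces $W$ by $(zW-\log C)_+$ on a ball of radius smaller by $\pi/2$. If $z^{n_1}W\leq\log C$, then $\rho_{n+n_1}=1$ on $B_{(n-n_1)\pi/2}$ for all $n$.
\end{proof}

When $\beta_\ep\geq\ep$, one has $W=O(\ep^{-3})$ and the proof gives $L=O(\ep^{-1}\log(2/\ep))$.

\section{The Continuous Time Limit}\label{sec-pde}

From now on we consider a sequence of parameters $(\beta,\ep)$, without indexing it. ``Eventually'' means for all but finitely many terms.

\begin{assumption}\label{asp}
$0<\ep\to0$, $s\to s_*\in[0,\pi/2[$ and $\ep\log(1/\ep)=O(s)$.
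\end{assumption}

This covers a fixed time step, and also the following regime, in which $s\sim2\tau(\alpha-d\kappa/8)$ by \eqref{eq-beta}.

\begin{theorem}\label{thm-pde}
Fix $\alpha>0$ and let $\tau,\ep\to0$ with $\ep\log(1/\ep)/\tau\to\kappa<8\alpha/d$. For both $S_\ep$ and $\tS$, the iterates $\rho_{\lceil t/\tau\rceil}$ converge in $L^1_{\rm loc}(\RR^d)$, locally uniformly in $t\geq0$, to the unique distributional solution, with $\rho,P\in L^\infty_{\rm loc}([0,\infty[\,;L^2)$, of
\[
\partial_t\rho=\Delta P+4\Big(\alpha-\frac{d\kappa}8-P\Big)\rho,\quad 0\leq\rho\leq1,\quad P\geq0,\quad P(1-\rho)=0,\quad\rho(0)=\rho_0.
\]
\end{theorem}

The intended model is the case $\kappa=0$. The proof relies on a consistency estimate that requires no regularity of $\rho$.

\begin{lemma}\label{lem-weak}
Under Assumption \ref{asp} with $s_*=0$, for $h\in C_c^\infty(\RR^d)$ and uniformly over densities $\rho$,
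\[
\int h\,(S_\ep\rho-\rho)=2s\int h\rho+\int q\,(\tfrac12\Delta h-2h)+o(s).
\]
The same holds for $\tS$.
\end{lemma}

\begin{proof}
We use \eqref{eq-marg}, with $0\leq q,Q\leq\omega\sim s$. Both $\rho^z$ and $\rho^{1+\ep}$ differ from $\rho$ by at most $\ep=o(s)$. So it suffices to treat $S_\ep$, and $C\rho^z=(1+2s)\rho+o(s)$.

Consider the probability density $\pi_x=K(\cdot-x)b/(K*b)(x)$, and let
\[
H(x)=\ep\,\KL(\pi_x|K(\cdot-x))=Q(x)-\int q\,\pi_x\in[0,\omega].
\]
The entropy inequality, applied to $c/(2\ep)$, gives $\int c\,\pi_x\leq2H+2\ep\log(Z_{2\ep}/Z_\ep)$. For $|y-x|\leq1$ one has $\tan^2|y-x|\leq Ac$. For $|y-x|>1$ one has $c>1$, $\tan^2|y-x|\leq e^c$ and $\pi_x\leq e^{(\omega-c)/\ep}/Z_\ep$, so this region contributes $O(\ep^\infty)$. Thus
\begin{equation}\label{eq-moment}
\int\tan^2|y-x|\,\pi_x(y)\dd y\leq A(\ep+H(x))=O(s).
\end{equation}
In particular $\int|y-x|\pi_x=o(1)$, and therefore
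\[
\int h\Gamma_1Q=\int h\Gamma_1H+\iint h(x)q(y)\Gamma=\int h\Gamma_1H+\int hq+o(s).
\]
If $h\geq0$, Jensen's inequality $Q\leq K*q$ gives $\int h\Gamma_1Q\leq C\int(K*h)q=\int hq+o(s)$. It follows that $\Gamma_1H=o(s)$ in $L^1_{\rm loc}$, and that $\int h\Gamma_1Q=\int hq+o(s)$ for every $h$. As $C\rho^z=\Gamma_1+\Gamma_1Q+o(s)$ and $\Gamma_2=p+q+o(s)$, we get
\begin{equation}\label{eq-one}
\int h(\Gamma_2-\Gamma_1)=\int h\big(p-(1+2s)\rho+2q\big)+o(s).
\end{equation}

On the other hand, $h(y)-h(x)=\frac12\nabla h(y)\cdot\nabla c(y-x)+O(\tan^2|y-x|)$. The remainder vanishes for $x$ outside a bounded set, so by \eqref{eq-moment} its integral against $\Gamma$ is $o(s)$. Since $K\nabla c=-\ep\nabla K$ and $e^q=\max(1,K*a)^{1-z}$,
\[
\int\nabla c(y-x)\Gamma(x,y)\dd x=-\ep\,b\,\nabla(K*a)=-\nabla\big[\ep p+(1+\ep)(e^q-1)\big].
\]
Integrating by parts shows that the left-hand side of \eqref{eq-one} is $\frac12\int q\Delta h+o(s)$.
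\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-pde}]
We only use Assumption \ref{asp} with $s_*=0$, and we rescale time so that a step lasts $s$. Let $q_k$ be the pressure of the step that produces $\rho_k$. By Lemma \ref{lem-weak} and the Arzel\`a-Ascoli argument, along a subsequence $\rho_{\lceil t/s\rceil}$ converges weakly*, locally uniformly in $t$, and $q_{\lceil t/s\rceil}/s$ converges weakly* in space and time. The limits $\rho,P$ take values in $[0,1]$ and solve
\begin{equation}\label{eq-lin}
\partial_t\rho=2\rho+\tfrac12\Delta P-2P.
\end{equation}
So far, any weakly* convergent sequence of initial densities is allowed.

For $ks\leq T$, the support of $\rho_k$ has volume $O(s^{-d})$. Let $\mu_k=\|\rho_k(\cdot+\xi)-\rho_k\|_1$. Proposition \ref{prop-order}(iii) and H\"older's inequality give $\mu_{k+1}\leq C(As^{-d})^{\ep}\mu_k^z$ for both schemes. By Assumption \ref{asp}, $C^k$ and $k\ep\log(1/s)$ are bounded and $z^k\to1$. Hence $\mu_k\leq A\mu_0^{1/2}$ for small $\xi$. By the Kolmogorov-Riesz theorem, the convergence holds in $L^1_{\rm loc}$, and $q_k(1-\rho_k)=0$ gives $P(1-\rho)=0$.

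Test \eqref{eq-lin} with $h=\exp(-\eta\sqrt{1+|x|^2})$, which satisfies $\Delta h\leq\eta^2h$, and let $\eta\to0$. This gives $\int\rho(t)\leq e^{2t}\int\rho_0$. As $P\leq\rho\leq1$, both are locally bounded in time with values in $L^2$.

Uniqueness follows from the classical $H^{-1}$ argument. If $w=\rho-\rho'$ is the difference of two solutions and $\|w\|_*^2=\langle w,(2-\frac12\Delta)^{-1}w\rangle$, then
\[
\frac12\frac{\mathrm d}{\mathrm dt}\|w\|_*^2=2\|w\|_*^2-\int(P-P')(\rho-\rho')\leq2\|w\|_*^2.
\]
So the whole sequence converges. It remains to return to the original time and to multiply $P$ by $\alpha-d\kappa/8$.
\end{proof}

\section{Transition between the Two Speeds}\label{sec-transition}

We now let the number of steps $k$ vary along the sequence of parameters. We say that $\rho_k$ has \emph{relative speed} $\nu_*\in[1,\infty]$ if $\rho_k\to1$ uniformly on $B_{\nu ks}$ for every $\nu<\nu_*$, and $\rho_k\to0$ uniformly outside $B_{\nu ks}$ for every $\nu>\nu_*$.

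\begin{theorem}\label{thm-main}
Under Assumption \ref{asp}, let $N=\ep^{-1}\log(s/\ep)$. Suppose that $ks\to\infty$ and $k/N\to\Theta\in[0,\infty]$.
\begin{enumerate}
\item[(i)] If $s_*>0$, the relative speed of $S_\ep^k\rho_0$ is
\[
\nu_*=\max\Big(1,\ \frac{\pi}{2s_*}\Big(1-\frac1\Theta\Big)\Big).
\]
\item[(ii)] If $s_*=0$, it is $1$ for $\Theta<1$ and $\infty$ for $\Theta>1$.
\item[(iii)] In all cases, the relative speed of $\tS^k\rho_0$ is $1$.
\end{enumerate}
\end{theorem}

For a fixed time step, the radius is thus equivalent to $\max(ks,\frac\pi2(k-N))$. A second front appears after $N$ steps and overtakes the true one at $\Theta=\pi/(2\arccos(2\alpha\tau))$. With the values $\alpha=1$, $\tau=0.006$, $\ep=10^{-8}$ of \cite{CPSV}, $N$ is about $1.4\cdot10^9$, so the sharp fronts shown there are not affected. For $s_*=0$, the theorem leaves out the borderline case $\Theta=1$.

We first prove two estimates that rely on the behavior of the scheme during $O(1/s)$ steps. We then follow the small densities ahead of the front.

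\subsection{Local Estimates}
Let $\Lambda=\log^2(s/\ep)$, which tends to infinity.

\begin{proposition}\label{prop-local}
Under Assumption \ref{asp}, let $\vartheta\in\,]0,1[$.
\begin{enumerate}
\item[(i)] For $\nu\in\,]0,1[$, $m\in\,]0,1]$ and $r>0$, there is $T_0$ such that eventually $\tS^j(m\one_{B_r})\geq\vartheta$ on $B_{\nu js}$ for all $j\geq T_0/s$.
\item[(ii)] For $\nu>1$, there is $T_0>0$ such that eventually, with $n=\lceil T_0/s\rceil$,
\[
S_\ep^j\max(\one_{\{x_1\leq0\}},e^{-\Lambda})\leq\vartheta\quad\text{on }\{x_1\geq\nu ns-6\},\quad 1\leq j\leq n.
\]
\end{enumerate}
\end{proposition}

\begin{proof}[Proof for $s_*=0$]
(i) We may assume $m\leq\vartheta$. The limit solution of \eqref{eq-lin} starting from $m\one_{B_r}$ is explicit, as in \cite{DC}. It equals $me^{2t}\one_{B_r}$ until it saturates, and afterwards
\[
\rho=\one_{B_{R(t)}},\qquad P=\Big(1-\frac{\varphi(|x|)}{\varphi(R)}\Big)_+,\qquad R'=\frac{\varphi'(R)}{2\varphi(R)},
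\]
where $\varphi(R)=\int_{\mathbb S^{d-1}}e^{2Re_1}\dd e$ solves $\Delta\varphi=4\varphi$. As $R(t)\sim t$, there is $T_0>0$ such that $\rho(t)=1$ on $B_{r+\nu t+1}$ for $t\geq T_0$. By convergence in $L^1_{\rm loc}$ and radial monotonicity, eventually
\[
\tS^j(m\one_{B_r})\geq\vartheta\one_{B_{r+\nu js}}\quad\text{for }T_0\leq js\leq3T_0.
\]
By comparison, this remains true with $r$ replaced by any larger radius, so it can be iterated. Every integer $j\geq T_0/s$ is a sum of integers in this range.

(ii) The iterates $\rho_j$ are nonincreasing functions of $x_1$, and their limits solve \eqref{eq-lin} with datum $\one_{\{x_1\leq0\}}$. For $\xi>0$, the function $h=e^{-2|x_1-\xi|}$ satisfies $h''\leq4h$ in the sense of distributions. Testing with its mollifications gives $\int h\rho(t)\dd x_1\leq\frac12e^{2(t-\xi)}$. Since $\rho_j(\xi)\leq2\int h\rho_j\dd x_1$, we obtain $\limsup\max_{j\leq n}\rho_j(\xi)\leq e^{2(T_0-\xi)}$. Take $\xi=\nu T_0-6$ with $T_0$ large.
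\end{proof}

For $s_*>0$, we use the test potentials of Section \ref{sec-exact} with $s_*$ and $\omega_*=\lim\omega$ in place of $s$ and $\omega$. Let $L_b\rho=b^{1+\ep}f_\rho[b]$ and $b_V=e^{(V-\omega_*)/\ep}$.

\begin{lemma}\label{lem-laplace}
For a test potential $V$, $L_{b_V}1\to J$ uniformly. For fixed $\eta>0$, the pairs with $|x-X(y)|\geq\eta$ contribute a fraction $O(\ep^\infty)$ of the integrals $K*b_V(x)$ and $L_{b_V}1(y)$, uniformly.
\end{lemma}

\begin{proof}
Let $M(x)=\int e^{-D(x,y)/\ep}\dd y$. Then $K*b_V=e^{-(U+\omega_*)/\ep}M/Z_\ep$, and
\[
L_{b_V}1(y)=e^{(1+z)(\omega-\omega_*)}Z_\ep^{z-1}\int e^{V(y)-zU(x)}\,\frac{e^{-D(x,y)/\ep}}{M(x)^z}\dd x.
\]
Differentiating $\nabla D(X(y),y)=0$ gives $\nabla_x^2D\,\nabla X=\nabla^2c$ and $\nabla^2_yD=\nabla^2c\,\nabla X$. Both Hessians are therefore positive definite, and $\det\nabla_y^2D/\det\nabla_x^2D=(\det\nabla X)^2$. The claims follow from Laplace's method, as $Z_\ep^{1-z}$ and $M^{1-z}$ tend to $1$. They are uniform because, up to translations that preserve $V$ locally, $x$ and $y$ range over a compact set.
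\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-local} for $s_*>0$]
(i) Suppose that $\{V<\omega_*\}=B_R$, that $J>1$ on $\bar B_R$, and that $\rho\geq1-o(1)$ on a fixed neighborhood of $X(\bar B_R)$. Let $b=\min(1,b_V)$. On $B_R$, Lemma \ref{lem-laplace} gives $L_b\rho^{1+\ep}\geq L_{b_V}\rho^{1+\ep}>1$ eventually. Hence $\Psi_{\rho^{1+\ep}}(b)\leq b$ everywhere. The fixed point is then less than $1$ on $B_R$, so $\tS\rho=1$ there.

By \eqref{eq-free}, after a fixed number of steps the density is $1-o(1)$ on $B_{r/2}$. The potential of Lemma \ref{lem-profile}(i) and its translates then saturate any given ball in a bounded number of steps. Finally, use $V^{\rm in}$ for one large $R$. Every saturated ball of radius at least $R$ gains at least $\theta_R-AR^{-2}>\nu s_*$ per step.

(ii) Let $V$ be the function $V^{\rm out}$ of dimension one, used as a planar potential, with $R$ so large that $R^{\rm out}\leq R+\eta$. Here $\theta_R=s_*$. Let $b=\min(1,b_V)$ and $\Pi=\{x_1\leq R-s_*\}$. For $x\in\Pi$, one has $b=b_V$ on a ball of fixed radius around $X^{-1}(x)$. By Lemma \ref{lem-laplace}, $L_b\one_\Pi\leq(1+o(1))L_{b_V}\one_\Pi$. This is eventually bounded by a constant less than $1$, and is $O(\ep^\infty)$ on $\{y_1\geq R^{\rm out}\}$.

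Next, $L_b1=O(\ep^{-d})$. Indeed, move $y$ towards $x$ by $\min(\ep,|y-x|)$ and consider the ball of radius $\ep$ around the new point. On this ball $K(\cdot-x)\geq K(y-x)/2$, and $b\geq b(y)/A$ because $\log b$ is $O(1/\ep)$-Lipschitz. Hence $K(y-x)b(y)\leq A\ep^{-d}(K*b)(x)$, and the bound follows from $b\leq1$.

The operator $L_b$ is monotone, subadditive and $z$-homogeneous. So if $\rho\leq\one_\Pi+O(\ep^\infty)$, then eventually $L_b\rho\leq1$, which gives $\Psi_\rho(b)\geq b$. By Proposition \ref{prop-fixed}, $S_\ep\rho\leq f_\rho[b]$. On $\{y_1\geq R^{\rm out}\}$, where $b=1$, this equals $L_b\rho=O(\ep^\infty)$. Up to $O(\ep^\infty)$, a step thus moves a half-space by at most $s_*+AR^{-2}$, which is less than $\nu s_*$ for large $R$. We conclude by taking $T_0$ large, since $n$ is bounded and $e^{-\Lambda}=O(\ep^\infty)$.
\end{proof}

\subsection{Estimates on the Kernel}
\begin{lemma}\label{lem-kernel}
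For $\lambda\geq0$, $\log\int Ke^{\lambda x_1}\leq\lambda\min(\pi/2,\ep\lambda/4)$. Moreover, let $n=\lceil1/\ep\rceil$, $r_0=\sqrt{2d}$ and $\theta<\pi/2$. There is $A$ such that, for small $\ep$,
\[
K^{*n}*\one_{B_{r_0}}(x)\geq e^{-A(1+|x|^2)}\quad\text{for }|x|\leq n\theta.
\]
\end{lemma}

\begin{proof}
Let $K_\lambda$ be the probability density proportional to $Ke^{\lambda x_1}$. As $\nabla^2(-\log K_\lambda)\geq\frac2\ep\mathrm{Id}$, the Brascamp-Lieb inequality \cite{BL} bounds its covariance by $\frac\ep2\mathrm{Id}$. Integrating twice in $\lambda$, and using the support of $K$, gives the first claim.

By Laplace's method, uniformly for bounded $\ep\lambda$, the variance of $x_1$ under $K_\lambda$ is equivalent to $\frac\ep2(1+\ep^2\lambda^2/4)^{-1}$. Its mean is therefore equivalent to $\arctan(\ep\lambda/2)$. By rotation, assume that $x$ lies on the positive first axis. There is then $\lambda\leq A|x|$ for which $K_\lambda^{*n}$ has mean $x$. By Chebyshev's inequality, $K_\lambda^{*n}$ gives mass at least $1/2$ to $B(x,r_0)$. On this ball, $K^{*n}\geq e^{-\lambda(|x|+r_0)}K_\lambda^{*n}$.
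\end{proof}

\subsection{Proof of Theorem \ref{thm-main}}
Let $\nu_*$ be the announced value and fix $\vartheta\in\,]0,1[$.

\subsubsection{Upper bound}
Let $\nu>\nu_*$, take $n$ from Proposition \ref{prop-local}(ii), and let $T=\nu ns$, which is bounded. Choose any direction as the first axis, and translate so that $\rho_0=0$ on $\{x_1\geq-2\}$. We prove by induction on $i$ that, eventually and for all $i\leq k/n$,
\begin{equation}\label{eq-ind}
\rho_{in}\leq e^{-\Lambda}\quad\text{on }\{x_1>iT\}.
\end{equation}
This is clear for $i=0$. Assume it for all indices less than $i$, and let $1\leq j\leq in$. By Proposition \ref{prop-local}(ii), $\rho_j\leq\vartheta$ on $\{x_1\geq\lceil j/n\rceil T-6\}$. By Proposition \ref{prop-order}(ii),
\begin{equation}\label{eq-ahead}
\rho_j=C\,K*\rho_{j-1}^z\quad\text{on }\{x_1\geq\lceil j/n\rceil T-2\}.
\end{equation}

We compare $\rho_j$ with $\phi_j=e^{-\lambda_j(x_1-\xi_j)}$, where $\lambda_j=\Lambda z^{j-in}$, $\xi_{in}=iT-1$ and
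\[
\xi_j-\xi_{j-1}=w(\lambda_j),\qquad w(\lambda)=\frac{\log C}\lambda+\min\Big(\frac\pi2,\frac{\ep\lambda}4\Big).
\]
Lemma \ref{lem-kernel} gives $C\,K*\phi_{j-1}^z\leq\phi_j$. Suppose that $\xi_j\geq\lceil j/n\rceil T-2$ for $0\leq j\leq in$. Then $\rho_0\leq\phi_0$, and $\phi_j\geq1$ outside the half-space in \eqref{eq-ahead}. So $\rho_j\leq\phi_j$ by induction on $j$, and $j=in$ gives \eqref{eq-ind}.

The condition on $\xi_j$ follows, with $l=in-j$, from
\begin{equation}\label{eq-sum}
\Sigma_l:=\sum_{j=0}^{l-1}w(\Lambda z^{-j})\leq1+\lfloor l/n\rfloor T\quad\text{for }0\leq l\leq k.
\end{equation}
To prove \eqref{eq-sum}, let $l_0$ be the largest integer with $\ep\Lambda z^{-l_0}\leq s/\Lambda$. Then $l_0\sim N$ and, as $\log C=O(s)$,
\[
\Sigma_l\leq Als/\Lambda+\tfrac\pi2(l-l_0)_+.
\]
For $l\leq l_0$, this gives \eqref{eq-sum} because $ls\leq(1+\lfloor l/n\rfloor)T$ and $\Lambda\to\infty$. The case $l_0<l\leq k$ occurs only if $\Theta\geq1$, and then $s_*>0$. Uniformly in such $l$,
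\[
\frac{\Sigma_l}{ls}\leq\frac\pi{2s}\Big(1-\frac{l_0}k\Big)+o(1)\leq\nu_*+o(1),\qquad\frac{\lfloor l/n\rfloor T}{ls}\to\nu.
\]
This proves \eqref{eq-sum}, hence \eqref{eq-ind}. One more use of Proposition \ref{prop-local}(ii) gives $\rho_k\leq\vartheta$ on $\{x_1\geq\nu ks+T\}$. This holds uniformly in the direction, and $ks\to\infty$, so the upper bound follows.

For $\tS$, the exponent $z$ disappears from \eqref{eq-ahead} and we take $\lambda_j=\Lambda$. Then $\Sigma_l\leq Als/\Lambda$ for all $l$, and the argument applies to every $\nu>1$ and every $k$.

\subsubsection{Lower bound}
For $\nu<1$ and both schemes, this is Proposition \ref{prop-local}(i). It remains to treat $S_\ep$ when $1\leq\nu<\nu_*$. Then $\Theta>1$, and we can fix $\theta$ with $\nu s_*/(1-1/\Theta)<\theta<\pi/2$. Let $|y|\leq\nu ks$. We send a very small density to $y$ and let it grow there.

Let now $n=\lceil1/\ep\rceil$, so that $z^n\leq1/2$. Let $G=\log C/(1-z)$, which is of order $s/\ep$. Suppose that $\rho\geq e^{-W}$ on a ball of radius $r_0$. Applying \eqref{eq-free} $n$ times, and then Lemma \ref{lem-kernel} with a slightly larger $\theta$, shows that $S_\ep^n\rho\geq e^{-W'}$ on the translate of this ball by any $x$ with $|x|\leq n\theta$, where
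\begin{equation}\label{eq-block}
W'=(z^nW-G/2)_++A_0(1+|x|^2).
\end{equation}
The constant $A_0$ depends only on $\theta$ and $d$. Let $n_2$ be the smallest integer with $z^{n(n_2-1)}\leq1/(G\log G)$, so that $nn_2\sim N$. For a large constant $T_0$, write
\[
k=k_0+nn_1+nn_2+k_3,\qquad k_0=\lceil T_0/s\rceil,\quad k_0\leq k_3<k_0+n.
\]
Since $k_0+k_3=o(N)$, one has $nn_1\sim k(1-1/\Theta)$. We treat the four stages in turn.
\begin{enumerate}
\item By Proposition \ref{prop-local}(i), $\rho_{k_0}\geq1/2$ on $B_{r_0}$.
\item Apply \eqref{eq-block} $n_1$ times with $x=y/n_1$. Eventually $|x|\leq n\theta$, and $|x|=O(ns)=O(G)$. We reach $B(y,r_0)$ with $W=O(G^2)$.
\item Apply \eqref{eq-block} $n_2$ times with $x=0$. The first $n_2-1$ applications give $W=o(G)$, and the last gives $W=A_0$.
\item By Proposition \ref{prop-local}(i) with $m=e^{-A_0}$ and $r=r_0$, the last $k_3$ steps give $\rho_k(y)\geq\vartheta$.
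\end{enumerate}
All the bounds are uniform in $y$, which completes the proof. \qed

\end{document}
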